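# LEAST-SQUARE APPROXIMATION WITHOUT PERTURBATION: THE EXACT CONVERGENCE RATE FOR ALMOST EVERY SINGLE-INPUT MULTIPLE-OUTPUT LINEAR GAUSSIAN SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown static system has more outputs than inputs, and its least-square input is sought. The extended adaptive Robbins-Monro procedure perturbs the input in order to learn the Jacobian. We ask what happens if the perturbation is omitted and the Jacobian is estimated by regression on the iterates. For Lebesgue-almost every affine system, with nondegenerate Gaussian noise and unconstrained inputs, the iterates still converge with probability 1. For one input we find the exact almost-sure rate. Learning occurs in bursts whose times grow like a tower of exponentials. The root-mean excess cost after $N$ measurements has the upper envelope $L\log\log^*N/\log N$, where $\log^*$ is the inverse of the tower function and $L$ is explicit. For isotropic noise, $L$ is $\pi$ times the length of the least-square residual, whatever the noise level.

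**Keywords.** Adaptive Robbins-Monro Procedure, Least-square Approximation, Certainty Equivalence, Incomplete Learning

## 1. INTRODUCTION

Let an unknown static system have input $u\in\Re^n$ and measured output

$$z=f(u)+\psi\in\Re^m,\qquad m>n, \tag{1}$$

where $\psi$ is noise. A desired output $r$ usually cannot be reached. We therefore look for the minimizer $u_*$ of

$$J(u)=\mathrm E|z-r|^2 , \tag{2}$$

and call $\rho=f(u_*)-r$ the residual.

For this problem, Maeda and Kanata(1994) proposed the extended adaptive Robbins-Monro (ARM) procedure

$$u_{t+1}=u_t-\frac1tH_t^{-1}K_t^\top\Big\{\frac{z_t^++z_t^-}{2}-r\Big\},\qquad H_t=K_t^\top K_t . \tag{3}$$

The outputs $z_t^\pm$ are measured at two perturbed inputs, and $K_t$ averages their difference quotients. The simultaneous perturbation of Spall(1992) reduces the number of measurements per iteration from $2n$ to two. We ask about the next step: one measurement and no perturbation. Do the iterates themselves move enough to identify the Jacobian, and at what cost?

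For $m=n$, a rough gain matrix that stabilizes the recursion already leads to the root. The perturbations of Nevel'son and Has'minskii(1973) and Wei(1987) make the procedure efficient. For $m>n$, the gain also decides the limit. In fact, every input $u$ is optimal for some wrong model that predicts the output at $u$ correctly: take a Jacobian whose columns are orthogonal to $f(u)-r$.

Such wrong models are the usual cause of failure of rules without exploration. Incomplete learning was proved by Lai and Robbins(1982) for iterated least squares with truncated inputs, by den Boer and Zwart(2014) for pricing, and by Keskin and Zeevi(2018) for a one-parameter response. For finite model classes, Slivkins et al.(2025) showed that the existence of such a model characterizes failure of the greedy rule. Positive results are known when exogenous covariates provide excitation (Bastani et al.(2021)), and for self-tuning regulators, whose reference can be tracked (recently Liu(2026)). Neither feature is present here. For memoryless control, Ziemann and Sandberg(2021) give a square-root lower bound on the cost, which does not describe the unperturbed rule.

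We show that for almost every affine system with Gaussian noise, the unperturbed rule escapes from all the wrong models. Our main result determines, for one input, how long the escapes take, including the sharp constant. We know of no earlier exact rate of this kind for a rule without exploration.

## 2. MAIN ALGORITHM AND CONVERGENCE THEOREMS

Let $z_t$ be the output measured at $u_t$, and let $\bar u_t,\bar z_t$ be the means of the first $t$ inputs and outputs. Define

$$S_t=\sum_{s\le t}(u_s-\bar u_t)(u_s-\bar u_t)^\top,\qquad K_t=\sum_{s\le t}z_s(u_s-\bar u_t)^\top S_t^{-1}. \tag{4}$$

The algorithm is

$$u_{t+1}=\bar u_t-H_t^{-1}K_t^\top(\bar z_t-r),\qquad H_t=K_t^\top K_t\qquad(t\ge t_0). \tag{5}$$

If $K_t^\top K_t$ is singular, we put $H_t=I$. The gain matrix has the same form as in Eq.(3), and $u_{t+1}$ is the least-square input of the fitted affine model. This is the classical certainty-equivalence rule. Its cost is

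$$R_N=\sum_{t\le N}\{J(u_t)-J(u_*)\}. \tag{6}$$

**Conditions**

[1] $f(u)=b+Du$ and $m>n$.

[2] The noises $\psi_t$ are independent $\mathcal N(0,V)$ vectors, with $V$ positive definite.

[3] The inputs $u_1,\dots,u_{t_0}$ are fixed and affinely span $\Re^n$. Later inputs are unconstrained.

The algorithm knows none of $b,D,V$. "Almost every system" refers to Lebesgue measure on $(b,D)$, with $r$, $V$ and the initial inputs fixed. Almost every system has $\operatorname{rank}D=n$ and $\rho\ne0$.

**Theorem 2.1** Assume [1]–[3]. For almost every system, with probability 1,

$$S_t^{-1}\to0,\qquad u_t\to u_*,\qquad K_t\to D,\qquad H_t\to D^\top D .$$

Let $\log^*N$ be the number of times the logarithm must be applied to $N$ to obtain a number at most 1. For $n=1$, put

$$L=\frac{\pi\,|D|\;\rho^\top V\rho}{\sqrt{(\rho^\top V\rho)(D^\top VD)-(\rho^\top VD)^2}} . \tag{7}$$

**Theorem 2.2** Assume [1]–[3] and $n=1$. For almost every system, the following hold with probability 1.

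(a) $\displaystyle\limsup_{N\to\infty}\frac{\log N}{\log\log^*N}\sqrt{\frac{R_N}{N}}=L$.

(b) $\displaystyle\liminf_{N\to\infty}\frac{\log R_N}{\log N}=\frac12$.

(c) There are random times $x_k\to\infty$ and random numbers $d_k$ with

$$\log x_{k+1}=x_k^{1/2+o(1)},\qquad |d_k|=x_k^{-1/2+o(1)},$$

such that $\bar u_t-u_*=(1+o(1))d_k$ uniformly for $x_k^2\le t\le x_{k+1}/2$.

(d) $|u_t-u_*|\le(\log t)^{-1+o(1)}$.

Thus the cost swings forever between $N^{1/2+o(1)}$ and roughly $N/\log^2N$. If $V=\sigma^2I$, then $L=\pi|\rho|$. For a given residual length, this depends on neither $\sigma$, $|D|$ nor $m$.

The following picture is only a guide to the proof. Between bursts, $t(u_{t+1}-\bar u_t)$ nearly obeys a random affine recursion of the type studied by Kesten(1973). The noise along $D$ acts additively, and the noise along $\rho$ acts multiplicatively. The stationary law is nearly Cauchy, which explains the factor $\pi$. A rare excursion carries the input to $u_*$ while $\bar u_t$ is left behind, and this gap acts as a large perturbation.

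We use the Bayesian embedding of Sternby(1977) and Kumar(1990). We also use two standard facts (Hall and Heyde(1980)). A locally square-integrable martingale is almost surely $O(1)+o(\langle M\rangle_t)$, where $\langle M\rangle_t$ is the sum of its conditional variances. Adapted events occur infinitely often, almost surely, where the sum of their conditional probabilities diverges.

## 3. PROOF OF THEOREM 2.1

Replacing $b$ by $b-r$, we take $r=0$. Unless stated otherwise, positive constants $c,C$ may depend on the sample path. We often omit the index $t$.

### 3.1 Embedding and recursions

Fix $z_1,\dots,z_{t_0}$ such that $K_{t_0}$ has rank $n$. Draw $(b,D)$ from the Gaussian density proportional to the likelihood of these data, and run the algorithm. Call the resulting law $\mathrm P$. By Tonelli's theorem, a property that holds $\mathrm P$-almost surely for almost all initial data holds with probability 1 for almost every system. We work under $\mathrm P$ from now on.

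Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$, $\mathrm E_t=\mathrm E(\cdot\mid\mathcal F_t)$ and $\Sigma_t=S_t^{-1}$. Given $\mathcal F_t$, the variables $D$ and $b+D\bar u_t$ are independent and Gaussian. Their means are $K_t,\bar z_t$, and their covariances are $\Sigma_t\otimes V$ and $V/t$. Put

$$w_t=u_{t+1}-\bar u_t,\qquad \rho_t=\bar z_t+K_tw_t,\qquad \epsilon=z_{t+1}-\rho_t,\qquad q_t=\Sigma_tw_t,$$

$$a=\frac t{t+1},\qquad 1-\alpha=\frac a{1+aw^\top q},\qquad \eta=(1-\alpha)q=a\Sigma_{t+1}w .$$

Then $K^\top\rho_t=0$, and $\epsilon$ is $\mathcal N(0,V/(1-\alpha))$ given $\mathcal F_t$. The least-squares recursions are

$$\bar u_{t+1}=\bar u+\frac w{t+1},\quad S_{t+1}=S+aww^\top,\quad \Sigma_{t+1}=\Sigma-(1-\alpha)qq^\top,\quad K_{t+1}=K+\epsilon\eta^\top. \tag{8}$$

The updated model takes the value $\rho_t+\alpha\epsilon$ at $u_{t+1}$. Therefore

$$w_{t+1}=aw-H_{t+1}^{-1}\{\alpha K^\top\epsilon+\eta(\rho_t^\top\epsilon+\alpha|\epsilon|^2)\}. \tag{9}$$

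### 3.2 The inputs converge

The posterior means $K_t$ and $\bar z_t-K_t\bar u_t$ are $L^2$-bounded martingales, so they converge.

The process $\log\det(K_t^\top V^{-1}K_t)$ is a submartingale. To see this, rotate the input coordinates so that $\eta$ lies on the first axis. Only the first column of $V^{-1/2}K$ then changes, and it changes by an isotropic Gaussian vector. The determinant is a fixed multiple of the squared length of the projection of this column on the orthogonal complement of the other columns. That complement has dimension $m-n+1\ge2$, so $\log|\cdot|$ is subharmonic on it.

The positive part of this submartingale is bounded in $L^1$. Hence it has a finite limit, and $K_\infty$ has rank $n$.

It follows that $u_t$ has a limit $u_\infty$, that $w_t,q_t,\alpha_t\to0$, and that $S_t=O(t)$. Also $\rho_t\to b+Du_\infty$, whose length is at least $|\rho|>0$. Since $K_t^\top\rho_t=0$, the limit of $[K_t,\rho_t]$ has rank $n+1$.

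Eq.(8) and the identity $-\log(1-\alpha)=\log(1/a)+\log(\det S_{t+1}/\det S_t)$ give

$$\sum_t|q_t|^2<\infty,\qquad \alpha_t\ge\frac1{t+1},\qquad \sum_{s\le t}\alpha_s=O(\log t). \tag{10}$$

### 3.3 The limit is correct

Let $\tilde B_t=H_t^{-1/2}\Sigma_tH_t^{-1/2}$, and fix a rational $\theta>0$. We show that the event on which $\tilde B_\infty$ has an eigenvalue above $\theta$ is null. Put

$$B_t=\Sigma_tH_t^{-1},\qquad A_t=H_t^{1/2}(\tilde B_t-\theta I)_+H_t^{-1/2},\qquad p_t=A_tq_t,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. The matrices $A$ and $B$ commute. On the event considered, $A_\infty B_\infty\ne0$ and $|Bp|\ge c|p|$.

The positive part is a Lipschitz map, so the increments of $A$ and $B$ are $O(|q|(1+|\epsilon|)^2)$. Multiplying Eq.(9) by $A_{t+1}\Sigma_{t+1}$, we obtain

$$p_{t+1}=p_t-\delta+O\big((\alpha|q|+|q|^2)(1+|\epsilon|)^3\big),\qquad \delta=\alpha ABK^\top\epsilon+Bp\,\rho_t^\top\epsilon . \tag{11}$$

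By Eq.(10) and the martingale strong law, the error terms up to time $t$ sum to $o(\log t)$.

Given $\mathcal F_t$, the vector $\delta$ is centered Gaussian. The rank property of $[K_t,\rho_t]$ gives, for large $t$,

$$c(\alpha^2+|p|^2)\le \mathrm E_t|\delta|^2\le C(\alpha^2+|q|^2).$$

Jensen's inequality $\mathrm E|p-\delta|\ge|p|$ is strict for every nonzero centered Gaussian vector. By scaling, and by compactness in $p$ and the covariance,

$$\mathrm E_t|p-\delta|-|p|\ge c\,(\mathrm E_t|\delta|^2)^{1/2}\ge c/t .$$

The conditional variances of $|p-\delta|$ sum to $o(\log t)$. Hence $|p_t|\ge c\log t-o(\log t)$, which contradicts $q_t\to0$.

Thus $\Sigma_t\to0$ almost surely. The posterior variance of $D$ vanishes, so $K_\infty=D$. Finally, $K_t^\top\rho_t=0$ gives $D^\top(b+Du_\infty)=0$, that is, $u_\infty=u_*$. ∎

## 4. PROOF OF THEOREM 2.2

Now $n=1$. Let $\bar\psi_t$ be the mean noise, and let $\nu_j$ be the first $t\ge t_0$ with $S_t\ge2^j$. We have $\bar z_t=\rho+D(\bar u_t-u_*)+\bar\psi_t\to\rho$. Put $e_t=-D^\top\bar z_t$. Then

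$$e_t=|D|^2(u_*-\bar u_t)-D^\top\bar\psi_t,\qquad R_N=|D|^2\{S_N+N(\bar u_N-u_*)^2\}. \tag{12}$$

The numerical exponents below are merely convenient choices.

### 4.1 Preliminary estimates

**Lemma 4.1** Almost surely, for large $t$, we have $|\bar\psi_t|\le t^{-1/2}\log t$ and

$$|K_t-D|+|u_{t+1}-u_*|\le CS_t^{-1/2}\log S_t . \tag{13}$$

*Proof.* The first bound follows from the law of the iterated logarithm. By Doob's inequality, $\mathrm E\sup_{t\ge\nu_j}|K_t-D|^2=O(2^{-j})$. By the Borel-Cantelli lemma, $\sup_{t\ge\nu_j}|K_t-D|\le j2^{-j/2}$ for large $j$. For the input, use

$$u_{t+1}-u_*=-K^\top\{\rho+(D-K)(\bar u_t-u_*)+\bar\psi_t\}/|K|^2,$$

together with $D^\top\rho=0$ and $S_t=O(t)$. ∎

**Lemma 4.2** Let $\sigma_k$ be finite $(\mathcal F_t)$-stopping times, and let $s_k\ge2^k$ be $\mathcal F_{\sigma_k}$-measurable. The following hold almost surely.

(i) For each $\beta>0$ and all large $k$, $|e_{\sigma_k}|\ge s_k^{-\beta}S_{\sigma_k}^{-1/2}$.

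(ii) If $s_k\le S_{\sigma_k}$ for all $k$, then for all large $k$,

$$|w_t|\le s_k^{-0.95}\qquad\text{for } s_k\sigma_k\le t\le\exp(s_k^{0.02}).$$

*Proof.* Constants in this proof are deterministic. Write $\sigma,s$ for $\sigma_k,s_k$.

(i) Given $\mathcal F_\sigma$, $e_\sigma$ is Gaussian with variance at least $c|\bar z_\sigma|^2/S_\sigma$. So $|e_\sigma|<s^{-\beta/2}|\bar z_\sigma|S_\sigma^{-1/2}$ has conditional probability at most $Cs^{-\beta/2}$. This is summable in $k$, and $\inf_t|\bar z_t|>0$ almost surely.

(ii) Fix an integer $\ell$, on which the constants may depend. Stop at the first $t\ge\sigma$ at which one of

$$1/\ell\le|K_t|\le\ell,\qquad|\rho_t|\le\ell,\qquad|w_t|\le1,\qquad S_t\le\ell t$$

fails. Almost surely there is an $\ell$ for which no stopping occurs when $k$ is large.

Put $Y_t=-tK_t^\top\bar z_t=t|K_t|^2w_t$. By Eq.(8),

$$Y_{t+1}=Y_t+\delta-\eta|\epsilon|^2,\qquad \delta=-(1-t\eta w)K^\top\epsilon-(t+1)\eta\,\rho_t^\top\epsilon .$$

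Let $U_t=(s^2+Y_t^2)^{1/2}$. Before stopping, $|\eta|\le CU_t/(ts)$, and $\delta$ is conditionally centered Gaussian with variance at most $CU_t^2/s^2$.

The first-order Taylor remainder of $y\mapsto(s^2+y^2)^{1/2}$ at $Y_t$ is at most $4s^2\delta^2/U_t^3$ if $|\delta|\le U_t/2$. It is always at most $2|\delta|$. Hence

$$\mathrm E_tU_{t+1}\le\Big(1+\frac C{ts}+Ce^{-cs^2}\Big)U_t+\frac Cs .$$

The product of the factors in parentheses over $t\le2\exp(s^{0.02})$ is bounded. Also $U_\sigma\le C\sigma$, unless we stop at once. For $s\sigma\le M\le\exp(s^{0.02})$, the maximal inequality for nonnegative supermartingales therefore gives, for the stopped process,

$$\mathrm P\Big(\max_{\sigma\le t\le2M}U_t\ge\ell^{-2}Ms^{-0.95}\,\Big|\,\mathcal F_\sigma\Big)\le\frac{C(\sigma+M/s)}{Ms^{-0.95}}\le Cs^{-0.05}.$$

The range of $t$ is covered by $O(s^{0.02})$ blocks $[M,2M]$. The total $O(s^{-0.03})$ is summable in $k$. ∎

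### 4.2 Bursts

Call a time $t$ *informed* if $S_t\ge t^{0.99}$.

**Lemma 4.3** Almost surely, the following holds for all large $x$. Suppose that $\tau\ge x^{200}$, $S_\tau<x^2$ and $|e_\tau|\ge x^{-0.53}$. Let $\zeta$ be the first time with $S_\zeta\ge x^2$. Then

$$\sum_{\tau\le t<\zeta}w_t^2\le Cx^2,\qquad\sum_{\tau\le t<\zeta}\frac{|w_t|}t\le Cx^{-99}, \tag{14}$$

$$|\bar u_t-\bar u_\tau|+|\bar z_t-\bar z_\tau|\le x^{-98}\qquad(\tau\le t\le\zeta). \tag{15}$$

Moreover $S_{2\zeta}\ge c\zeta e_\tau^2$, and $2\zeta$ is informed.

*Proof.* Eq.(8) and the Cauchy-Schwarz inequality give Eq.(14). With Lemma 4.1 this gives Eq.(15). So $|\bar u_\zeta-u_*|\ge c|e_\tau|$.

By Eq.(13), all inputs after time $\zeta$ lie within $Cx^{-1}\log x=o(|e_\tau|)$ of $u_*$. The means of the first $\zeta$ inputs and of the next $\zeta$ inputs thus differ by at least $c|e_\tau|$. Hence $S_{2\zeta}\ge c\zeta e_\tau^2$. Since $\zeta^{0.01}\ge x^2$, this exceeds $(2\zeta)^{0.99}$. ∎

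**Lemma 4.4** Almost surely there are infinitely many informed times.

*Proof.* Suppose that $\nu_j\ge2^{200j}$ for infinitely many $j$. For large $j$ we have $S_{\nu_j}\le2^j+1$. Lemma 4.2(i) then allows us to apply Lemma 4.3 with $x=2^j$ and $\tau=\nu_j$.

We show that the opposite case is impossible. In that case $S_t\ge ct^{1/200}$. Put $s=2^j$, $t_j=s\nu_j$ and $M=\lfloor\exp(s^{0.02})\rfloor$. Then $cs^2\le t_j\le M$ for large $j$. Lemma 4.2(ii) and Eq.(13) give

$$|\bar u_{t_j}-u_*|\le\sum_{t_j\le t<M}\frac{|w_t|}{t+1}+|w_M|+|u_{M+1}-u_*|\le Cs^{-0.93}.$$

Thus $|e_{t_j}|\le Cs^{-0.93}$, and Lemma 4.2(i) gives $S_{t_j}\ge s^{1.8}$. This means that $\nu_{\lfloor1.8j\rfloor}\le2^j\nu_j$. The finite number $l=\liminf j^{-1}\log_2\nu_j$ therefore satisfies $1.8\,l\le1+l$, so $l\le1.25$.

On the other hand, Eq.(13) gives

$$s^{1.8}\le S_{t_j}\le\sum_{t\le t_j}(u_t-u_*)^2\le C\nu_j+Ct_jj^2/s\le Cj^2\nu_j .$$

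So $l\ge1.8$, a contradiction. ∎

We can now define finite stopping times. Let $x_1$ be the first informed time not before $\max(t_0,3)$. Put

$$\tau_k=x_k^{200},\qquad\zeta_k=\min\{t\ge\tau_k:S_t\ge x_k^2\},$$

and let $x_{k+1}$ be the first informed time not before $2\zeta_k$. Then $x_k^{0.99}\ge2^k$. We write $x,\tau,\zeta$ for $x_k,\tau_k,\zeta_k$.

**Lemma 4.5** Almost surely, for large $k$,

$$x^{0.99}\le S_\tau\le x^{1.07},\qquad|w_\tau|\le x^{-0.94},\qquad x^{-0.53}\le|e_\tau|\le x^{-0.49}, \tag{16}$$

and $|\bar u_t-\bar u_\tau|\le x^{-0.93}$ for $x^2\le t\le\tau$. In particular, Lemma 4.3 applies and $x_{k+1}=2\zeta_k$.

*Proof.* Apply Lemma 4.2(ii) with $\sigma_k=x$ and $s_k=x^{0.99}$. It gives $|w_t|\le x^{-0.94}$ on $[x^2,\tau]$. This proves the bound on $\bar u_t-\bar u_\tau$, and also $|e_\tau-e_{x^2}|\le Cx^{-0.93}$.

For $t\ge x$, Eq.(13) gives $|u_{t+1}-u_*|\le Cx^{-0.495}\log x$. This yields the upper bound on $|e_\tau|$, and $S_{x^2}\le CR_{x^2}\le x^{1.02}$. Lemma 4.2(i) now gives $|e_{x^2}|\ge x^{-0.52}$, and hence the lower bound on $|e_\tau|$.

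Finally $|u_{\tau+1}-u_*|\ge cx^{-0.53}$, so Eq.(13) forces $S_\tau\le x^{1.07}$. ∎

### 4.3 The waiting time for a burst

We enlarge the filtration to $\mathcal G_t=\mathcal F_t\vee\sigma(D)$. By Section 3.1,

$$z_{t+1}-\bar z_t=Dw_t+a^{-1/2}g_{t+1},$$

where $g_{t+1}$ is $\mathcal N(0,V)$ given $\mathcal G_t$. Almost surely, $|V^{-1/2}g_{t+1}|\le\log t$ for large $t$.

Let $\varsigma$ be the sign of $e_\tau$, and define the $\mathcal G_\tau$-measurable numbers

$$c_0=\bar z_\tau^\top V\bar z_\tau,\qquad c_1=\bar z_\tau^\top VD,\qquad\Delta=(c_0D^\top VD-c_1^2)^{1/2},$$

$$\lambda=\frac{2|e_\tau|}{c_0},\qquad\kappa_k=\frac{|e_\tau|\Delta}{\pi c_0|D|^2}=(1+o(1))\frac{|e_\tau|}{L|D|}. \tag{17}$$

Almost surely $c_0,\Delta>0$. For $t\ge\tau$, put

$$h_t=\frac{|D|^2S_t^2}{c_0t},\qquad\gamma_t=\Delta\, h_t,\qquad y_t=\varsigma(S_t|K_t|^2w_t+c_1h_t).$$

We have $S|K|^2w=-(SK)^\top\bar z$. The increments of $SK$ and $\bar z$ are $aw(z_{t+1}-\bar z_t)$ and $(z_{t+1}-\bar z_t)/(t+1)$. Multiplying out gives

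$$y_{t+1}=y_t+\delta_{t+1}+\omega_{t+1}, \tag{18}$$

$$\delta_{t+1}=\varsigma\{ae_tw^2-a^{1/2}(w\bar z+SK/t)^\top g_{t+1}\},$$

$$\omega_{t+1}=\varsigma\Big\{c_1(h_{t+1}-h_t)-\frac{SwK^\top D+aw|z_{t+1}-\bar z_t|^2}{t+1}\Big\}.$$

Given $\mathcal G_t$, we can write $\delta_{t+1}=\mu+v\xi$ with $\xi$ standard normal, where

$$\mu=\varsigma ae_tw^2,\qquad v^2=a(w\bar z+SK/t)^\top V(w\bar z+SK/t).$$

Our test function has the Cauchy density as its second derivative:

$$\phi(y;\gamma)=\frac y2+\frac y\pi\arctan\frac y\gamma-\frac\gamma{2\pi}\log\Big(1+\frac{y^2}{\gamma^2}\Big).$$

Direct calculation gives

$$\phi'=\frac12+\frac1\pi\arctan\frac y\gamma,\qquad\phi''=\frac\gamma{\pi(y^2+\gamma^2)},\qquad\partial_\gamma\phi=-\frac1{2\pi}\log\Big(1+\frac{y^2}{\gamma^2}\Big). \tag{19}$$

Integrating in $\gamma$, we get $|\phi(y;\gamma)-y^+|\le C\gamma\log(2+|y|/\gamma)$, where $y^+=\max(y,0)$.

Let $I_{t+1}=\lambda\{\phi(y_t+\delta_{t+1};\gamma_t)-\phi(y_t;\gamma_t)\}$, and let $\bar I_{t+1}$ be the nearest point to it in $[-k^{-2},k^{-2}]$. Define

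$$\Lambda_\tau=1,\qquad\Lambda_{t+1}=\Lambda_t\,\frac{\exp(-\bar I_{t+1})}{\mathrm E(\exp(-\bar I_{t+1})\mid\mathcal G_t)} .$$

This is a positive martingale whose successive ratios are at most $\exp(2k^{-2})$.

**Lemma 4.6** Let $\zeta'=\min(\zeta,\lfloor\exp(x^{0.6})\rfloor)$. Almost surely, as $k\to\infty$, uniformly for $\tau\le t\le\zeta'$,

$$\log\Lambda_t=(1+o(1))\,\kappa_k\log t-\lambda y_t^++O(x^{-0.3}). \tag{20}$$

*Proof.* All sums below run over times in $[\tau,\zeta')$.

*Step 1: sizes.* The vectors $\bar z_t$ and $K_t$ tend to the linearly independent vectors $\rho$ and $D$. So $v$ is of exact order $|w|+S/t$. Also, $w\bar z+SK/t$ differs from $(|K|^2w/|D|^2)\bar z_\tau+SD/t$ by $o(v)$. Completing the square, we find

$$v^2=(1+o(1))\frac{c_0}{S^2|D|^4}(y^2+\gamma^2),\qquad\text{hence}\qquad\frac\lambda2\phi''(y;\gamma)v^2=(1+o(1))\frac{\kappa_k}t . \tag{21}$$

By Eqs.(13)–(16),

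$$x^{0.99}\le S\le2x^2,\qquad \lambda+|w|+v\le Cx^{-0.49},\qquad|\mu|\le Cv^2,\qquad\sum v^2\le Cx^2 .$$

The maximum and the total variation of $h$ are $O(x^4/\tau)$. With Eq.(14) and $\log t\le x^{0.6}$, this gives $\sum|\omega|=O(x^{-90})$.

*Step 2: truncation.* We have $|I|\le\lambda|\delta|\le Cx^{-0.98}(1+|\xi|)$. This is below $k^{-2}$ when $|\xi|\le\log t$. So $\bar I=I$ along the sample path. By the Gaussian tail bound, the conditional expectations of $\exp(-\bar I)$ and $\exp(-I)$ differ by $O(t^{-3})$.

*Step 3: the numerators.* We have $|y|\le Cx^2$ and $\gamma\ge c/t$. Thus $|\partial_\gamma\phi|\le C\log t\le Cx$ between consecutive values of $\gamma$. Since $0<\phi'<1$, telescoping Eq.(18) gives

$$\sum_{s=\tau}^{t-1}I_{s+1}=\lambda y_t^+-\lambda y_\tau^++O(x^{-90}).$$

By Eq.(16), $\lambda|y_\tau|\le Cx^{-0.36}$.

*Step 4: the denominators.* Put $p=\phi'(y;\gamma)$ and $Q(\delta)=\phi(y+\delta;\gamma)-\phi(y;\gamma)-p\delta\ge0$. Shifting the Gaussian mean gives the identity

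$$\log\mathrm E(e^{-I}\mid\mathcal G_t)=-\lambda p\Big(\mu-\frac{\lambda v^2}2\Big)-\frac{\lambda^2v^2}2p(1-p)+\log\mathrm E\big(e^{-\lambda Q(\delta-\lambda pv^2)}\mid\mathcal G_t\big). \tag{22}$$

The choice of $\lambda$ and Eq.(15) give

$$|\mu-\lambda v^2/2|\le C(x^{-98}w^2+S|w|/t+S^2/t^2).$$

Also $p(1-p)\le C\gamma(y^2+\gamma^2)^{-1/2}$, so $v^2p(1-p)\le CvS/t$ by Eq.(21). By Eq.(14) and the Cauchy-Schwarz inequality, the first two terms of Eq.(22) have absolute sum $O(x^{-90})$.

In the third term, $\delta-\lambda pv^2=v(\xi+O(v))$. For $|\xi|\le\log t$, its modulus is at most $Cx^{-0.39}(y^2+\gamma^2)^{1/2}$. Over such a step, $\phi''$ changes by a factor $1+o(1)$. Taylor's formula and Eq.(21) give

$$\lambda Q=(1+o(1))(\xi+O(v))^2\kappa_k/t .$$

Since $Q\ge0$, the range $|\xi|>\log t$ contributes $O(t^{-3})$. The third term is therefore $-(1+o(1))\kappa_k/t+O(t^{-3})$.

Summing, and using $\kappa_k\log\tau=O(x^{-0.3})$, we obtain Eq.(20). ∎

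**Lemma 4.7** Almost surely,

$$\limsup_{k\to\infty}\frac{\kappa_k\log\zeta_k}{\log k}=1,$$

and $\kappa_k\log\zeta_k\ge1/(2k^2)$ for all large $k$.

*Proof.* For $\beta>0$, the maximal inequality gives $\mathrm P(\sup_t\Lambda_t\ge k^{1+\beta})\le k^{-1-\beta}$. So almost surely $\sup_t\log\Lambda_t\le(1+o(1))\log k$.

There is a time $t\in[\tau,\zeta']$ with $t\ge\zeta'/2$ and $\lambda|y_t|=O(x^{-0.3})$. If $\zeta'\le2\tau$, take $t=\tau$. Otherwise Eq.(14) provides $t\in[\zeta'/2,\zeta')$ with $w_t^2\le Cx^2/\tau$. Eq.(20) at this time gives

$$\kappa_k\log\zeta'\le(1+o(1))\log k .$$

Since $\kappa_k\ge cx^{-0.53}$ and $k\le\log_2x$, it follows that $\zeta'=\zeta$ for large $k$. This proves the upper bound.

Next, $S|K|^2w=Se_t-S(K-D)^\top\bar z$. Eqs.(13), (15) and (16) thus give $y_\zeta\ge x^2|e_\tau|/2$, and so $\lambda y_\zeta\ge cx^{0.94}$. By Eq.(20), $\Lambda_\zeta<k^{-2}$ for large $k$.

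For a level $M>1$, let $\chi$ be the first $t\ge\tau$ with $\Lambda_t\ge M$ or $t=\zeta$. Let $F_k=\{\Lambda_\chi>k^{-2}\}$, an event in $\mathcal G_{\tau_{k+1}}$. The stopped martingale is bounded by $M\exp(2k^{-2})$, so optional stopping gives

$$\mathrm P(F_k\mid\mathcal G_{\tau_k})\ge(1-k^{-2})\exp(-2k^{-2})/M .$$

For large $k$, the event $F_k$ implies $\Lambda_\chi\ge M$. By Eq.(20), it then implies

$$(1+o(1))\kappa_k\log\zeta_k+O(x^{-0.3})\ge\log M .$$

With $M=k$, the conditional probabilities have a divergent sum, so $F_k$ occurs infinitely often. This proves that the upper limit is 1. With $M=\exp(k^{-2})$, we have $\mathrm P(F_k^c)\le4k^{-2}$, so $F_k$ occurs for all large $k$. This proves the last assertion. ∎

### 4.4 Completion of the proof

*Assertions (c) and (d).* By Lemma 4.7 and Eq.(17),

$$\log x_{k+1}=|e_{\tau_k}|^{-1}x_k^{o(1)} . \tag{23}$$

By Eq.(16), $x_k=x_{k+1}^{o(1)}$. Lemma 4.3 therefore gives $S_{x_k}\ge x_k^{1-o(1)}$.

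We insert this bound in the proof of Lemma 4.5. It gives, in turn,

$$|u_{t+1}-u_*|\le x^{-1/2+o(1)}\quad(t\ge x),\qquad R_{x^2}\le x^{1+o(1)},\qquad|e_\tau|=x^{-1/2+o(1)} . \tag{24}$$

Take $d_k=\bar u_{\tau_k}-u_*$. Then (c) follows from Lemma 4.5 and Eqs.(15), (23) and (24). For $x_k\le t<x_{k+1}$, the first bound in Eq.(24) is $(\log x_{k+1})^{-1+o(1)}$. This proves (d).

*Assertion (b).* Eq.(24) shows that the lower limit is at most $1/2$. For the converse, apply Lemma 4.2(i) at $N=2^j$, with $s_j=2^j$ and $\beta<1/4$. For large $j$, either $S_N\ge N^{1/2}$ or $|e_N|\ge N^{-1/4-\beta}$. In both cases Eq.(12) gives $R_N\ge cN^{1/2-2\beta}$. Monotonicity extends this to all $N$.

*Assertion (a).* By (c), for large $k$ we have $x_{k+1}\le\exp(x_k)$ and $x_{k+1}^{1/3}\ge\exp(x_k^{1/3})$. Hence $\log^*N=k+O(1)$ for $\tau_k\le N\le\tau_{k+1}$.

For $\tau_k\le N\le\zeta_k$, Eqs.(12) and (15)–(17) give

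$$R_N/N=(1+o(1))\,e_{\tau_k}^2/|D|^2=(1+o(1))L^2\kappa_k^2 . \tag{25}$$

For $\zeta_k\le N\le\tau_{k+1}$, apply Eq.(13) separately before and after $2\zeta_k=x_{k+1}$. It gives

$$R_N\le R_{\zeta_k}+C\zeta_kx_k^{-2}\log^2x_k+Nx_{k+1}^{-0.98}=(1+o(1))L^2\kappa_k^2\zeta_k+Nx_{k+1}^{-0.98}.$$

The function $N^{-1}\log^2N$ is eventually decreasing, and $\log N\le200\log x_{k+1}$. Therefore

$$\max_{\tau_k\le N\le\tau_{k+1}}\frac{R_N}N\log^2N=(1+o(1))(L\kappa_k\log\zeta_k)^2+o(1),$$

where the lower bound comes from Eq.(25) at $N=\zeta_k$. Lemma 4.7 completes the proof. ∎

## 5. CONCLUSION

For almost every affine Gaussian system with more outputs than inputs, the least-square input and the Jacobian can be found with one measurement per iteration and no perturbation. For one input, we determined what this saving costs. Only $\log^*N+O(1)$ of the bursts $x_k$ occur in $N$ measurements, and the upper envelope of the root-mean excess cost is $L\log\log^*N/\log N$. In this setting, the rule converges without a perturbation but does not sustain any polynomial rate.

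We have not determined the rate for $n\ge2$. The proofs also do not cover nonlinear systems, non-Gaussian noise, or the exceptional null set of systems.
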